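# THE SHARP DISCOVERY BOUNDARY FOR LARGE SCALE MULTIPLE TESTING IN NONPARANORMAL FACTOR MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xu (2019) proposed testing many means of nonparanormal data by estimating the transformations to normality and then applying a Gaussian factor-adjusted procedure. We determine the best power that any procedure can guarantee in this problem. We assume that the dimension lies between two powers of the sample size, fourth moments are bounded, and signals are polynomially sparse but at least polylogarithmic in number. The latent vector has pervasive factors and idiosyncratic errors that are independent across blocks of bounded size, and a leverage condition holds. The discovery boundary is then governed by an explicit Hermite series. A procedure based on rank control variates attains it without knowing the margins, the loadings or the number of factors, and estimates the realized false discovery proportion with vanishing relative error. A matching lower bound holds near every null configuration. For independent errors, a non-normal margin and a nonzero loading, the optimal variance is strictly larger than the Gaussian one. Yet it is strictly smaller than that of an oracle that subtracts the entire common component from the sample mean. The results rest on a closed form for the semiparametric information bound for the margins of a Gaussian copula with any nonsingular correlation matrix.

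## CHAPTER 1. INTRODUCTION

### 1.1 Motivation

High-dimensional measurements are often both strongly dependent and far from normal. Factor adjustment handles dependence for normal data (Fan, Han & Gu 2012, Fan & Han 2017). To handle both features, Xu (2019) modeled each variable as an unknown increasing function of a latent normal variable. The procedure there estimates these functions and treats the transformed sample as if it were the latent one.

Two questions were left open. The first is whether the false discovery proportion (FDP) can be estimated at the thresholds used for sparse signals. The guarantee in Xu (2019) is an error of $o_P(p)$ in the number of false rejections among $p$ tests, which is uninformative when only $o(p)$ hypotheses are rejected. The second is how much power is available when the transformations are unknown.

The answer is simplest to state for a latent factor model with independent errors. Let $d_j$ be the idiosyncratic share of the $j$th latent variance, and let $c_{jm}$ be the Hermite coefficients of the $j$th observed variable. Put

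$$v_j=\sum_{m\ge1}\lambda_m(d_j)\,c_{jm}^2,\qquad \lambda_2(d)=d(2-d),\qquad \lambda_m(d)=\frac{md}{1+(m-1)d}\quad(m\ne2).\tag{1.1}$$

Suppose that there are $n$ observations and that $s$ of the means $\theta_j$ satisfy

$$\sqrt n\,|\theta_j|\ \ge\ \sqrt{v_j}\,\Big(\sqrt{2\log(p/s)}+x\Big).\tag{1.2}$$

We show that a fraction $\Phi(x)$ of these signals can be discovered with the FDP under control, and that no procedure can guarantee more. This holds for $s\ge\log^9n$ under the dimension, moment, sparsity, pervasiveness and leverage conditions of Section 3.3.

The procedure uses the ranks differently from Gaussianization. A nonlinear transformation can turn one latent factor into arbitrarily many linear factors, one for each Hermite order. Certain co-moments of the normal scores predict the common noise in all orders three and higher, and also part of the idiosyncratic noise. Subtracting them leaves strong dependence only in the first two orders, where sparsity allows it to be removed.

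### 1.2 Background

#### 1.2.1 Nonparanormal

We observe $n$ independent copies $\mathbf X_i$ of $\mathbf X=(X_1,\dots,X_p)^T$, where

$$X_j=g_j(Y_j),\qquad \mathbf Y\sim N_p(0,\Gamma).$$

The functions $g_j$ are unknown and strictly increasing. The correlation matrix $\Gamma=(\rho_{jl})$ is unknown and nonsingular, and $\Omega=\Gamma^{-1}$.

For a known function $\psi$, let $U_j=\psi(X_j)$, $\theta_j=\mathrm EU_j$ and $\sigma_j^2=\mathrm{Var}(U_j)$. We test

$$H_{0j}:\theta_j=0\quad\text{vs}\quad H_{1j}:\theta_j\ne0,\qquad j=1,\dots,p.$$

The choice $\psi(u)=u$ tests means, as in Xu (2019). The choice $\psi=\mathrm{sign}$ tests medians. There are $p_0$ true nulls and $p_1$ false nulls.

#### 1.2.2 False Discovery Proportion and Power

For a rejection set $\mathcal R$ and a set $\mathcal S$ of false nulls, define

$$\mathrm{FDP}=\frac{\#\{j\in\mathcal R:\theta_j=0\}}{|\mathcal R|\vee1},\qquad \mathrm{TPP}(\mathcal S)=\frac{|\mathcal R\cap\mathcal S|}{|\mathcal S|}.$$

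When $p$-values at most $t$ are rejected, $R(t)$ and $V(t)$ count the rejections and the false rejections, and $\mathrm{FDP}(t)=V(t)/(R(t)\vee1)$.

#### 1.2.3 Hermite Expansion

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The orthonormal Hermite polynomials $h_m$ satisfy

$$h_m'=\sqrt m\,h_{m-1},\qquad yh_{m-1}-h_{m-1}'=\sqrt m\,h_m,\qquad \mathrm E[h_m(Y_j)\mid Y_l]=\rho_{jl}^mh_m(Y_l).\tag{1.3}$$

Write $U_j=\theta_j+\sum_{m\ge1}c_{jm}h_m(Y_j)$ and $C_m=\mathrm{diag}(c_{1m},\dots,c_{pm})$. With $\circ$ denoting entrywise products and powers,

$$\mathrm{Cov}(\mathbf U)=\sum_{m\ge1}C_m\Gamma^{\circ m}C_m.\tag{1.4}$$

For vectors, $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ are the $\ell_2$, $\ell_1$ and $\ell_\infty$ norms. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_\infty$ is the largest absolute row sum. For random variables, $\|\cdot\|_q$ is the $L^q$ norm.

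### 1.3 Structure

Chapter 2 reviews earlier work. Chapter 3 gives the procedure and the theorems, Chapter 4 works out examples, and Chapter 5 concludes. The theorems are proved in the Appendix.

## CHAPTER 2. LITERATURE REVIEW

### 2.1 Factor Based Adjustment

Leek & Storey (2008) and Friguet, Kloareg & Causeur (2009) subtract estimated common factors before testing. Fan, Han & Gu (2012) and Fan & Han (2017) use principal factors to approximate the FDP of normal statistics. FarmTest (Fan, Ke, Sun & Zhou 2019) allows errors with four moments, and Harada (2026) treats non-sparse signals.

In these methods the factors act linearly on the observed scale, and the usual benchmark is an oracle that subtracts them. The theory of FarmTest assumes a covariance equal to a matrix of fixed rank plus one of bounded norm. Section 4.2 shows that this fails for simple nonparanormal models.

### 2.2 Optimal Multiple Testing

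For independent $N(\mu_j,1)$ statistics with $s$ signals of size at least $\sqrt{2\log(p/s)}+x$, Abraham, Castillo & Roquain (2024) showed that the minimax sum of the false discovery and false negative rates tends to $1-\Phi(x)$. They also treat other known noise families. Ghosh & Chakrabarti (2026) study Bayes optimality under Gaussian one-factor dependence.

Our lower bound uses the familiar device of hiding one signal in each of $s$ groups. The new ingredient is the least favorable perturbation of the unknown margins. For the FDP we use the Gaussian approximation and second moment method of Liu (2013). Our weights are chosen by $\ell_1$-constrained least squares, as in Greenshtein & Ritov (2004).

### 2.3 Nonparanormal Distribution

Liu, Lafferty & Wasserman (2009) introduced the model to high-dimensional statistics. Klaassen & Wellner (1997), Hoff, Niu & Wellner (2014) and Segers, van den Akker & Werker (2014) developed its efficiency theory with the margins as nuisance parameters. The margin scores used below come from this theory.

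Chen, Fan & Tsyrennikov (2006) showed that a copula model improves the estimation of the margins, and that a sieve likelihood estimator is efficient in fixed dimension. Their variance is characterized through an infinite-dimensional optimization problem. To our knowledge, the closed form in Theorem 3.3.1 and its attainment for $p\gg n$ are new.

Zhao (2026) bounds the distance between normal scores and the latent sample, and linearizes the normal-score correlations by conditioning on one column. Lemma A.2 carries that argument to polynomials of growing degree.

## CHAPTER 3. THE RANK CONTROL VARIATE PROCEDURE

### 3.1 Rank Control Variates

For features $a,b$ and an integer $m\ge1$, define

$$Z_{abm}=(Y_b-\rho_{ab}Y_a)h_{m-1}(Y_a)-\frac{\rho_{ab}^{m-1}h_m(Y_b)-\rho_{ab}h_m(Y_a)}{\sqrt m}.\tag{3.1}$$

This variable has mean zero whatever the margins are. It is not observed. However, for $m\ge3$ its sample average agrees to first order with the average of $\widehat Y_{ib}h_{m-1}(\widehat Y_{ia})$, where $\widehat Y$ denotes normal scores (Lemma A.2). It can therefore serve as a control variate. The optimal coefficients involve the matrices

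$$A_m=(m-1)I+\Omega\circ\Gamma^{\circ(m-1)}.\tag{3.2}$$

### 3.2 Proposed Method

Let $\Lambda=\log n$, $M=\lceil\Lambda^{2/3}\rceil$ and $[u]_a=\max\{-a,\min(u,a)\}$. Sums over $(a,b,m)$ run over $a\ne b$ and $3\le m\le M$.

**Step 1.** Split the data into a pilot sample of size $n_0=\lceil n/\Lambda\rceil$ and a main sample of size $n_1=n-n_0$. Put $\widetilde U_{ij}=[\psi(X_{ij})]_{n^{1/4}}$. Within each part, of size $N$ say, compute the normal scores $\widehat Y_{ij}=\Phi^{-1}(\mathrm{rank}(X_{ij})/(N+1))$.

**Step 2.** On the pilot sample, compute $\widehat\rho_{ab}=\sum_i\widehat Y_{ia}\widehat Y_{ib}/\sum_i\widehat Y_{ia}^2$. Obtain $\widehat Z_{i,abm}$ by substituting $\widehat{\mathbf Y}_i$ and $\widehat\rho_{ab}$ in (3.1). Let $\widehat Q_j(\beta,\gamma)$ be the pilot sample variance of

$$\widetilde U_{ij}-\sum_l\beta_l\widetilde U_{il}-\sum_{a,b,m}\gamma_{abm}\widehat Z_{i,abm}.$$

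Choose $(\widehat\beta_j,\widehat\gamma_j)$ to minimize this convex quadratic over

$$\mathcal W=\{(\beta,\gamma):|\beta|_\infty\le\Lambda/p,\ |\gamma|_1\le\Lambda\},$$

and set $\widehat v_j=\widehat Q_j(\widehat\beta_j,\widehat\gamma_j)+1/n$.

**Step 3.** On the main sample, let $\bar U_l$ be the average of $\widetilde U_{il}$, and let $J_{abm}$ be the average of $\widehat Y_{ib}h_{m-1}(\widehat Y_{ia})$. Compute

$$\widehat\theta_j=\bar U_j-\sum_l\widehat\beta_{jl}[\bar U_l]_{\Lambda/\sqrt n}-\sum_{a,b,m}\widehat\gamma_{j,abm}J_{abm},\qquad T_j=\frac{\sqrt{n_1}\,\widehat\theta_j}{\sqrt{\widehat v_j}},\qquad P_j=2\Phi(-|T_j|).$$

**Step 4.** Estimate the FDP by $\widehat{\mathrm{FDP}}(t)=pt/(R(t)\vee1)$.

**Step 5.** Given $\alpha\in(0,1)$, let $\widehat t$ be the largest $t\in[\Lambda^8/p,1]$ with $\widehat{\mathrm{FDP}}(t)\le\alpha$. If there is none, let $\widehat t=1/(p\Lambda)$. Reject $H_{0j}$ when $P_j\le\widehat t$.

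### 3.3 Theoretical Investigations

#### 3.3.1 Information Bound

**Theorem 3.3.1** *Let $p$ be fixed, let $\Gamma$ be any nonsingular correlation matrix, and let $\mathrm EU_j^2<\infty$ for all $j$. The limit law of every regular estimator of $\theta$ in the nonparanormal model is the convolution of $N(0,\Sigma^*)$ with a probability measure, where*

$$\Sigma^*=C_1\Gamma C_1+C_2\Gamma^{\circ2}C_2+\sum_{m\ge3}m\,C_mA_m^{-1}C_m.\tag{3.3}$$

*Moreover,*

$$0\preceq\sum_{m\ge3}m\,C_mA_m^{-1}C_m\preceq\sum_{m\ge3}C_m^2\preceq\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2).\tag{3.4}$$

In (1.4), every Hermite order can contribute an eigenvalue of order $p$. By (3.4), efficient estimation reduces the orders $m\ge3$ to at most what they would contribute under independence, however strong the dependence is.

From now on the distribution may change with $n$, limits are taken as $n\to\infty$, and $K>1$ is a constant.

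**(C1)** $p\le n^K$, and $\mathrm EU_j^4\le K$ for all $j$.

**(C2)** $\|\Omega\|_\infty\le K$, and $\|A_m^{-1}\|_\infty\le K$ for all $m\ge3$.

Condition (C2) holds for every fixed nonsingular $\Gamma$, and for the block factor models described below.

**Theorem 3.3.2** *Assume (C1) and (C2), and run Steps 1–3 with $\beta$ fixed at $0$. Let $\Psi$ be the efficient influence function (A.2), whose covariance is $\Sigma^*$. For every $\epsilon>0$,*

$$\max_j\ \mathrm P\Big(\Big|\sqrt{n_1}(\widehat\theta_j-\theta_j)-n_1^{-1/2}\sum_{i\in\mathrm{main}}\Psi_j(\mathbf Y_i)\Big|>\epsilon\Big)\to0.$$

Thus the bound (3.3) is attained, and no sparsity of $\theta$ is needed for this.

#### 3.3.2 False Discoveries and Power

**(C3)** $p\ge n^{1/K}$, and $\mathbf Y=B\mathbf f+\boldsymbol\varepsilon$ with independent $\mathbf f\sim N_k(0,I)$ and $\boldsymbol\varepsilon\sim N_p(0,\Gamma_u)$. The eigenvalues of $\Gamma_u$ lie in $[1/K,K]$.

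Let $\mathbf b_j^T$ be the $j$th row of $B$. Put $d_j=1-|\mathbf b_j|^2$ and $L_j=(c_{j1}\mathbf b_j,\ c_{j2}\,\mathbf b_j\otimes\mathbf b_j)$.

**(C4)** For each $j$ with $|\theta_j|\le n^{-1/4}$, we have $\sigma_j^2\ge1/K$, and there are numbers $|\beta_{jl}|\le K/p$ with $|L_j-\sum_l\beta_{jl}L_l|\le Kn^{-1/K}$.

**(C5)** $p_1\le p^{1-1/K}$.

The second part of (C4) is the leverage condition. It holds if the matrix with rows $L_j$ has all leverage scores at most $K/p$, since $(\beta_{jl})$ can then be its hat matrix. For the lower bound we add the following.

**(B)** $\Gamma_u$ is block diagonal with blocks of size at most $K$, and $B^TB\succeq(p/K)I$.

Conditions (C3) and (B) imply (C2) with a larger constant (Lemma A.4). In general we define

$$v_j=d_jc_{j1}^2+d_j(2-d_j)c_{j2}^2+\sum_{m\ge3}m(A_m^{-1})_{jj}\,c_{jm}^2.\tag{3.5}$$

Under (C3) and (B) with diagonal $\Gamma_u$, Lemma A.4 shows that this equals (1.1) up to a negligible $O(p^{-1/2})$.

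**Theorem 3.3.3** *Assume (C1)–(C5), and let $\alpha=\alpha_n\in(0,1)$. The procedure of Section 3.2 has the following properties.*

1. *$\sup_{\Lambda^8/p\le t\le1}\big|\mathrm{FDP}(t)/\widehat{\mathrm{FDP}}(t)-1\big|\to0$ in probability.*
2. *$\mathrm P(\mathrm{FDP}>(1+\epsilon)\alpha)\to0$ for every $\epsilon>0$.*
3. *Suppose $\alpha\sqrt\Lambda\to\infty$ and fix $x\in\mathbb R$. If $\mathcal S$ is a set of $s\ge\Lambda^9$ false nulls satisfying (1.2), then $\mathrm{TPP}(\mathcal S)\ge\Phi(x)-o_P(1)$, and $\mathrm{FDP}/\alpha\to1$ in probability.*

#### 3.3.3 Lower Bound

**Theorem 3.3.4** *Let $\mathrm P_0$ be any sequence of nonparanormal laws with $\theta=0$ that satisfies (C1), (C3), (C4) and (B). Fix $x\in\mathbb R$ and let $1\le s\le p^{1-1/K}$. For large $n$ there is a finite family of nonparanormal perturbations $\mathrm P_{\mathcal S}$ of $\mathrm P_0$, indexed by sets of size $s$, with the following properties.*

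1. *Each $\mathrm P_{\mathcal S}$ satisfies (C1)–(C5) and (B) with a constant depending only on $K$. Under it, every $j\in\mathcal S$ is a false null satisfying (1.2), and $p_1\le Ks$. If $\Gamma_u$ is diagonal, the false nulls are exactly $\mathcal S$.*
2. *Every procedure with $\max_{\mathcal S}\mathrm P_{\mathcal S}(\mathrm{FDP}>\alpha')\to0$ for some fixed $\alpha'<1$ has*
$$\min_{\mathcal S}\mathrm E_{\mathcal S}\mathrm{TPP}(\mathcal S)\le\Phi(x)+o(1).$$
3. *Every procedure has $\max_{\mathcal S}\mathrm E_{\mathcal S}[\mathrm{FDP}+1-\mathrm{TPP}(\mathcal S)]\ge1-\Phi(x)-o(1)$.*

*These bounds hold even if the procedure is given the family and the realized factors.*

Theorem 3.3.3 with fixed $\alpha$ attains the bound in part 2, and with $\alpha=\Lambda^{-1/4}$ it attains the bound in part 3. Hence (1.2) is the sharp boundary under (C1)–(C5) and (B), for $s\ge\Lambda^9$.

When the blocks are not singletons, the least favorable alternatives may put signals on the other members of a block. Sharpness then refers to the power on $\mathcal S$ that can be guaranteed whatever the remaining false nulls are.

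## CHAPTER 4. EXAMPLES AND COMPARISONS

In this chapter (C3) and (B) hold, $\Gamma_u$ is diagonal, and $0<d_j<1$.

### 4.1 Comparison with Oracles

Three benchmarks have variances of the form (1.1) with other weights.

- The *Gaussian oracle* factor-adjusts a latent normal sample with mean $\theta_j$ and variance $\sigma_j^2$. All its weights equal $d$. This is the performance that Gaussianization aims to reproduce.
- The *linear oracle* subtracts $c_{j1}\mathbf b_j^T\mathbf f_i$ from each observation. Its weights are $d,1,1,\dots$
- The *nonlinear oracle* subtracts the whole common component $\mathrm E[U_j\mid\mathbf f_i]-\theta_j$. Its weights are $1-(1-d)^m$.

For $m=1,2$ we have $\lambda_m(d)=1-(1-d)^m\ge d$. For $m\ge3$,

$$d<\lambda_m(d)<1-(1-d)^m,$$

where the second inequality is equivalent to $(1-d)^{m-1}\{1+(m-1)d\}<1$.

A strictly increasing nonlinear function has a nonzero Hermite coefficient of some order $m\ge3$. So for the mean of any non-normal margin, $v_j$ lies strictly between the variances of the Gaussian oracle and the nonlinear oracle. The nonlinear oracle can be beaten because it ignores the normality of the latent errors.

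### 4.2 Log-normal Margins

Let $X_j=\theta_j+e^{Y_j}-e^{1/2}$ with bounded $\theta_j$. Take one factor, with loadings $b_j$ equally spaced in $[1/4,3/4]$. The Hermite coefficients $c_m$ are all positive, and (1.4) gives

$$\mathrm{Cov}(\mathbf X)\succeq\sum_{m\le r}c_m^2\,b^{\circ m}(b^{\circ m})^T.$$

The Gram matrix of $b^{\circ1},\dots,b^{\circ r}$, divided by $p$, has a nonsingular limit. Hence the $r$th eigenvalue of $\mathrm{Cov}(\mathbf X)$ is of order $p$ for every fixed $r$, and no fixed number of linear factors leaves a remainder of bounded norm. In contrast, $\Sigma^*$ has only two unbounded eigenvalues. The rows $(c_1b_j,c_2b_j^2)$ have leverage $O(1/p)$, so (C4) holds.

### 4.3 Medians

Let $\psi=\mathrm{sign}$, and assume $p\le n^K$ and (C5). Then no condition on the margins is needed.

Indeed, $U_j=\mathrm{sign}(Y_j-y_j)$ for some $y_j$, with $c_{j1}=2\phi(y_j)$ and $c_{j2}=\sqrt2\,y_j\phi(y_j)$. True nulls have $y_j=0$, and $|\theta_j|\le n^{-1/4}$ implies $c_{j2}=O(n^{-1/4})$. The sum of $\mathbf b_l\mathbf b_l^T$ over true nulls is at least $(p/K-p_1)I$. Thus $c_{j1}\mathbf b_j$ is a combination of null loadings with coefficients $O(1/p)$, which gives (C4).

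At a null, $\sum_mc_{jm}^2r^m=(2/\pi)\arcsin r$. Since $c_{j2}=0$, the series (1.1) sums to a Beta function:

$$v_j=\frac2\pi\int_0^1\frac{r^{1/d_j-1}}{\sqrt{1-r^2}}\,dr=\frac1\pi\,\mathrm B\Big(\frac1{2d_j},\frac12\Big).$$

Table 4.1. Asymptotic variances divided by $\sigma_j^2$, computed from the formulas above.

| Problem | $d_j$ | Linear oracle | Nonlinear oracle | Optimal $v_j$ | Gaussian oracle |
|---|---|---|---|---|---|
| Mean of $\theta+Y^3$ | 0.5 | 0.700 | 0.650 | 0.600 | 0.500 |
| Mean of $\theta+Y^3$ | 0.1 | 0.460 | 0.168 | 0.160 | 0.100 |
| Median | 0.5 | 0.682 | 0.667 | 0.637 | – |
| Median | 0.1 | 0.427 | 0.287 | 0.259 | – |

## CHAPTER 5. CONCLUSION AND FUTURE DIRECTION

### 5.1 Summary and Conclusion

Under (C1)–(C5) and (B), the effect of unknown margins on the discovery boundary is described exactly by the variance (3.5). Gaussian power is in general unattainable. The ranks nevertheless remove all strong dependence beyond the second Hermite order, and this leads to optimal power and a ratio-consistent FDP estimate.

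### 5.2 Future Work

We have not treated dimensions that grow faster than every power of $n$, two-sample problems, or lower bounds for idiosyncratic dependence beyond bounded blocks. The tuning constants were chosen for the asymptotic analysis, and Step 2 is a large convex program. Fast implementations and finite-sample performance remain to be studied.

## APPENDIX A. THEORETICAL PROOF

The constants $C,c>0$ depend only on $K$ and $x$, and $n$ is large. We write $\mathcal H_m$ for the $m$th Wiener chaos of the Gaussian variables under consideration. These spaces are mutually orthogonal.

### Scores and Control Variates

For a differentiable function $\eta$, put

$$S_a(\eta)=(\Omega\mathbf Y)_a\,\eta(Y_a)-\eta'(Y_a).$$

Let $S^{(m)}=(S_a(h_{m-1}))_{a\le p}$ and $H^{(m)}=(h_m(Y_a))_{a\le p}$.

**Lemma A.1** *For every nonsingular correlation matrix and every $m\ge1$:*

*(a) $Z_{abm}\in\mathcal H_m$ and $\|Z_{abm}\|_2\le3$. Also $Z_{abm}$ is orthogonal to $S_l(\eta)$ for every $l$ and every $\eta$ that is a polynomial or lies in $C_c^\infty$.*

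*(b) $\sum_b\Omega_{ab}Z_{abm}=S_a^{(m)}-m^{-1/2}(A_mH^{(m)})_a$.*

*(c) The entries of $S^{(m)}$ lie in $\mathcal H_m$, and $\mathrm{Cov}(S^{(m)})=A_m$.*

*(d) For $m\ge2$, $A_m\succeq mI$ and $m/(m-1+\Omega_{jj})\le m(A_m^{-1})_{jj}\le1$.*

*Proof.* Write $h=h_{m-1}$ and $\rho=\rho_{ab}$. Note that $Z_{aam}=0$. The variable $Y_b-\rho Y_a$ is independent of $Y_a$, which gives the first two claims in (a). Gaussian integration by parts gives, for polynomials $F$,

$$\mathrm E[S_l(\eta)F(\mathbf Y)]=\mathrm E[\eta(Y_l)\,\partial_lF(\mathbf Y)].\tag{A.1}$$

For $a\ne b$,

$$\partial_aZ_{abm}=(Y_b-\rho Y_a)h'(Y_a),\qquad \partial_bZ_{abm}=h(Y_a)-\rho^{m-1}h(Y_b).$$

These have mean zero given $Y_a$ and given $Y_b$, respectively. This proves (a).

Since $\sum_b\Omega_{ab}\rho_{ab}=1$, the left side of (b) is

$$\{(\Omega\mathbf Y)_a-Y_a\}h(Y_a)+m^{-1/2}h_m(Y_a)-m^{-1/2}\sum_b\Omega_{ab}\rho_{ab}^{m-1}h_m(Y_b).$$

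By (1.3), the first term equals $S_a^{(m)}-\sqrt m\,h_m(Y_a)$. This proves (b), and shows that $S_a^{(m)}\in\mathcal H_m$. By (A.1), $\mathrm{Cov}(S^{(m)},H^{(m)})=\sqrt m\,I$. Taking the covariance of (b) with $S^{(m)}$ and using (a) gives (c).

Fiedler's inequality states that $\Gamma^{-1}\circ\Gamma\succeq I$ (Horn & Johnson 1990, Section 7.7). By the Schur product theorem,

$$A_m-mI=(\Omega\circ\Gamma-I)\circ\Gamma^{\circ(m-2)}\succeq0.$$

Together with $(A_m^{-1})_{jj}\ge1/(A_m)_{jj}$, this proves (d). ∎

### Proof of Theorem 3.3.1

Take $\eta_j\in C_c^\infty$, a vector $\nu$ and a symmetric matrix $D$. Let $\mathbf Y^\tau\sim N(\tau\nu,\Gamma+\tau D)$. Define $Y_j'$ by $Y_j'-\tau\eta_j(Y_j')=Y_j^\tau$, and put $X_j=g_j(Y_j')$. For small $\tau$ this is a nonparanormal law.

Its likelihood ratio is differentiable in $L^2$ at $\tau=0$, with score $q+\sum_jS_j(\eta_j)$. Here $q$ ranges over $\mathcal H_1\oplus\mathcal H_2$ as $(\nu,D)$ varies. These scores form a linear space, and the derivative of $\theta_j$ along a path is the inner product of $U_j$ with the score. Define

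$$\Psi_j=c_{j1}h_1(Y_j)+c_{j2}h_2(Y_j)+\sum_{m\ge3}c_{jm}\sqrt m\,(A_m^{-1}S^{(m)})_j.\tag{A.2}$$

By Lemma A.1(c) and (d), the series converges in $L^2$, $\mathrm{Cov}(\Psi)=\Sigma^*$, and (3.4) holds. Cutting off polynomials smoothly shows that $\Psi_j$ lies in the closure of the score space. By Lemma A.1(b),

$$\sqrt m\,(A_m^{-1}S^{(m)})_j=h_m(Y_j)+\sqrt m\sum_{a,b}(A_m^{-1})_{ja}\Omega_{ab}Z_{abm}.\tag{A.3}$$

Thus $U_j-\theta_j-\Psi_j$ lies in the closed span of the $Z_{abm}$ with $m\ge3$. By Lemma A.1(a) it is orthogonal to every score. So $\Psi_j$ is the projection of $U_j-\theta_j$ on the closed score space.

The convolution theorem (van der Vaart 1998, Theorem 25.20) states that, for a linear score space, the limit law of a regular estimator has as a convolution factor the centered normal law with the covariance of this projection. This completes the proof. ∎

### Expansion of the Statistics

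Assume (C1). Write $\xi\prec\delta_n$ if $\|\xi\|_q\le n^{o(1)}\delta_n$ for each fixed $q$, uniformly over all indices and all weights in $\mathcal W$. Such bounds multiply, and they are preserved by maxima over polynomially many indices. They imply $\mathrm P(|\xi|>n^\epsilon\delta_n)=O(n^{-D})$ for all $\epsilon,D>0$. For i.i.d. variables and $N\in\{n_0,n_1\}$, Rosenthal's inequality gives

$$\|\xi_1\|_2\le n^{o(1)}\ \text{ and }\ \xi_1\prec n^{1/2}\quad\Longrightarrow\quad \frac1N\sum_{i\le N}(\xi_i-\mathrm E\xi_i)\prec n^{-1/2}.\tag{A.4}$$

Call a polynomial *tame* if its degree is at most $M$ and its absolute coefficients sum to $e^{O(M)}$. By the three-term recurrence, $h_m$ is tame for $m\le M$, and so are its first two derivatives. Let $Y^*$ be the largest of all $|Y_{ij}|$ and $|\widehat Y_{ij}|$. We have $\|Y^*\|_{qM}\le C_q\sqrt\Lambda$ and $\Lambda^M=n^{o(1)}$. Hence $\sup_{|y|\le Y^*}|F(y)|\prec1$ for tame $F$.

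**Lemma A.2** *Consider either part of the sample, of size $N$, and put $\Delta_{ij}=\widehat Y_{ij}-Y_{ij}$.*

*(a) $\sum_i\Delta_{ij}^2\prec1$.*

*(b) $\sum_i\{F(\widehat Y_{ij})-\mathrm EF(Y_j)\}\prec1$ for tame $F$.*

*(c) $\sum_i\{\widehat Y_{ib}h_{m-1}(\widehat Y_{ia})-Z_{abm}(\mathbf Y_i)\}\prec1$ for $3\le m\le M$.*

*Proof.* (a) The square root of the sum is a 1-Lipschitz function of the latent column. By Gaussian concentration it suffices to bound its median. Let $Y_{(i)}$ be the order statistics and $u_i=i/(N+1)$. The binomial Chernoff bound gives, with probability tending to one,

$$|\Phi(Y_{(i)})/u_i-1|\le C\sqrt{\log N/i}\qquad\text{for all }\log^2N\le i\le(N+1)/2.$$

Since $(\Phi^{-1})'(u)\le C/\min(u,1-u)$, the $i$th squared error is then at most $C\log N/i$. The upper half is symmetric. With probability tending to one, each of the remaining $O(\log^2N)$ terms is at most $C\log N$. So the median of the sum is $O(\log^3N)$.

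(b) The empirical distribution function of the scores is within $1/N$ of $\Phi$. For $|y|>\Lambda$ it is within $\Phi(-|y|)$ of $\Phi(y)$. After integration by parts, the sum is bounded by

$$\int_{|y|\le\Lambda}|F'(y)|\,dy+N\int_{|y|>\Lambda}|F'(y)|\Phi(-|y|)\,dy\le n^{o(1)}.$$

(c) Write $h=h_{m-1}$ and $\rho=\rho_{ab}$. Let $\approx$ denote equality up to a term $\prec1$. Taylor's formula and (a) give

$$\sum_i\widehat Y_{ib}h(\widehat Y_{ia})\approx\sum_i\big\{Y_{ib}h(Y_{ia})+Y_{ib}h'(Y_{ia})\Delta_{ia}+h(Y_{ia})\Delta_{ib}\big\}.$$

Given column $a$, the variables $(Y_{ib}-\rho Y_{ia})h'(Y_{ia})\Delta_{ia}$ are independent and centered. Given column $b$, the same is true of $\{h(Y_{ia})-\rho^{m-1}h(Y_{ib})\}\Delta_{ib}$. In both cases the sum of squares is $\prec1$ by (a). The Marcinkiewicz–Zygmund inequality, applied conditionally, shows that both sums are $\prec1$.

Put $F_2=h_m/\sqrt m$ and $F_1(y)=yh(y)-F_2(y)$. Then $F_1'=yh'$ and $F_2'=h$, so

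$$\sum_i\widehat Y_{ib}h(\widehat Y_{ia})\approx\sum_i\big\{Y_{ib}h(Y_{ia})+\rho F_1'(Y_{ia})\Delta_{ia}+\rho^{m-1}F_2'(Y_{ib})\Delta_{ib}\big\}.$$

Both $F_1$ and $F_2$ have Gaussian mean zero, since $m\ge3$. For either of them, (a) and (b) give

$$\sum_iF'(Y_{ij})\Delta_{ij}\approx\sum_i\{F(\widehat Y_{ij})-F(Y_{ij})\}\approx-\sum_iF(Y_{ij}).$$

Finally, $Y_bh(Y_a)-\rho F_1(Y_a)-\rho^{m-1}F_2(Y_b)=Z_{abm}$. ∎

For $(\beta,\gamma)\in\mathcal W$ define

$$e_j(\beta,\gamma)=U_j-\theta_j-\sum_l\beta_l(U_l-\theta_l)-\sum_{a,b,m}\gamma_{abm}Z_{abm}.$$

Define $\widetilde e_j(\beta,\gamma)$ by replacing each $U_l-\theta_l$ with $\widetilde U_l-\mathrm E\widetilde U_l$. The fourth moment bound gives

$$|\mathrm E\widetilde U_l-\theta_l|\le Kn^{-3/4},\qquad \|\widetilde e_j(\beta,\gamma)-e_j(\beta,\gamma)\|_2\le C\Lambda n^{-1/4}.\tag{A.5}$$

Also $\|e_j(\beta,\gamma)\|_2\le C\Lambda$ and $\widetilde e_j(\beta,\gamma)\prec n^{1/4}$. Write $e_j$ and $\widetilde e_j$ for these functions at $(\widehat\beta_j,\widehat\gamma_j)$. Their norms are computed with the pilot sample held fixed. Put

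$$\xi_j=n_1^{-1/2}\sum_{i\in\mathrm{main}}\widetilde e_j(\mathbf Y_i),$$

so that $\xi_j\prec1$ by (A.4).

**Lemma A.3** *There is an event $\mathcal E$, determined by the pilot sample and with probability tending to one, on which*

$$\max_j\sup_{\mathcal W}\big|\widehat Q_j(\beta,\gamma)-\|e_j(\beta,\gamma)\|_2^2\big|\le n^{-1/5}.\tag{A.6}$$

*If $\beta$ is fixed at $0$, or if $p\ge n^{1/K}$ and (C5) holds, then with probability tending to one*

$$\max_j|\sqrt{n_1}(\widehat\theta_j-\theta_j)-\xi_j|\le n^{-c}.\tag{A.7}$$

*Proof.* Lemma A.2(a) and (b) give $\widehat\rho_{ab}-\rho_{ab}\prec n^{-1/2}$. Also $|\widehat\rho_{ab}|\le1$. By the mean value theorem,

$$n_0^{-1}\sum_i\{\widehat Z_{i,abm}-Z_{abm}(\mathbf Y_i)\}^2\prec n^{-1}.$$

The variables $\widetilde U_l$, $Z_{abm}$ and their pairwise products satisfy the hypotheses of (A.4). By the Cauchy–Schwarz inequality, each entry of the pilot covariance matrix of $(\widetilde U,\widehat Z)$ therefore differs from the corresponding entry of $\mathrm{Cov}(\widetilde U,Z)$ by $\prec n^{-1/2}$. There are polynomially many entries, and the coefficient vectors have $\ell_1$ norm at most $1+2\Lambda$. With (A.5), this proves (A.6).

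By Bernstein's inequality, $\max_l|\bar U_l-\mathrm E\widetilde U_l|\le\Lambda/(2\sqrt n)$ with probability tending to one. On this event, $[\bar U_l]_{\Lambda/\sqrt n}$ differs from $\bar U_l-\mathrm E\widetilde U_l$ by at most $Kn^{-3/4}$ for a true null, and by at most $2\Lambda/\sqrt n$ for a false null. Lemma A.2(c) handles the terms $J_{abm}$. The left side of (A.7) is therefore at most

$$C\Lambda n^{-1/4}+2\Lambda^2p_1/p+(\text{a term}\prec n^{-1/2}).$$

The middle term is absent if $\beta=0$. ∎

### Proof of Theorem 3.3.2

Let $\Psi_j^M$ be (A.2) with each term of order $m>M$ replaced by $c_{jm}h_m(Y_j)$. By (A.3), $\Psi_j^M=e_j(0,\gamma^{(j)})$, where (C2) gives

$$|\gamma^{(j)}|_1\le K^2\sum_{m\le M}\sqrt m\,|c_{jm}|\le CM=o(\Lambda).\tag{A.8}$$

So this choice is feasible. By Lemma A.1(d),

$$0\le1-m(A_m^{-1})_{jj}\le K/m,\tag{A.9}$$

and hence $\|\Psi_j^M\|_2^2\le\|\Psi_j\|_2^2+C/M$. When $\beta=0$, the difference $e_j-\Psi_j$ is orthogonal to $\Psi_j$. On $\mathcal E$ we obtain

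$$\|e_j-\Psi_j\|_2^2=\|e_j\|_2^2-\|\Psi_j\|_2^2\le C/M+2n^{-1/5}.$$

The theorem follows from (A.5), (A.7) and Chebyshev's inequality, applied conditionally on the pilot sample. ∎

### Proof of Theorem 3.3.3

Let $\mathcal J=\{j:|\theta_j|\le n^{-1/4}\}$, which contains all true nulls. Calculations of moments below are conditional on a pilot sample in $\mathcal E$, and are uniform over such samples.

**Step 1: The ideal residuals.** Put

$$F_j=\mathrm E[c_{j1}h_1(Y_j)+c_{j2}h_2(Y_j)\mid\mathbf f]=c_{j1}\mathbf b_j^T\mathbf f+c_{j2}\frac{(\mathbf b_j^T\mathbf f)^2-|\mathbf b_j|^2}{\sqrt2},$$

and $e_j^*=\Psi_j^M-F_j$. Then $\mathrm E F_jF_l=L_j^TL_l$. Each $e_j^*$ is orthogonal to all the $F_l$, and to all the $Z_{abm}$ with $3\le m\le M$. We have $\mathrm{Cov}(e^*)=G+G'$, where

$$G=C_1\Gamma_uC_1+C_2\{\Gamma_u\circ(\Gamma+BB^T)\}C_2+\sum_{m=3}^Mm\,C_mA_m^{-1}C_m+\sum_{m>M}C_m^2$$

and $G'$ is the off-diagonal part of $\sum_{m>M}C_m\Gamma^{\circ m}C_m$.

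The Schur product theorem gives $0\preceq\Gamma_u\circ(\Gamma+BB^T)\preceq2KI$. Since $\Gamma\succeq I/K$, we have $|\rho_{jl}|\le1-1/K$ for $j\ne l$. With (3.4), (A.9) and Lemma A.1(d), it follows that

$$\|G\|\le C,\qquad \max_{j,l}|G'_{jl}|\le e^{-cM},\qquad G_{jj}=v_j+O(1/M),\qquad v_j\ge\sigma_j^2/K.\tag{A.10}$$

**Step 2: The fitted residuals are close to the ideal ones.** For $(\beta,\gamma)\in\mathcal W$, the difference $e_j(\beta,\gamma)-e_j^*$ equals $-\sum_l\beta_le_l^*$ plus a combination of the $F_l$ and $Z_{abm}$. Its inner product with $e_j^*$ is therefore

$$-\sum_l\beta_l(G+G')_{jl}=O(\Lambda p^{-1/2}+\Lambda e^{-cM}).$$

After decreasing $c$, we get, uniformly on $\mathcal W$,

$$\|e_j(\beta,\gamma)\|_2^2=\|e_j^*\|_2^2+\|e_j(\beta,\gamma)-e_j^*\|_2^2+O(e^{-cM}).\tag{A.11}$$

For $j\in\mathcal J$, take $\beta_{jl}$ from (C4). By (A.8), the function $\Psi_j^M-\sum_l\beta_{jl}\Psi_l^M$ is $e_j(\beta,\gamma)$ for a point of $\mathcal W$. It differs from $e_j^*$ by

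$$\Big(F_j-\sum_l\beta_{jl}F_l\Big)-\sum_l\beta_{jl}e_l^*.$$

By (C4) and (A.10), this has squared norm $O(e^{-cM})$. By (A.6), the fitted weights minimize the left side of (A.11) to within $2n^{-1/5}$. Using (A.5) as well, we conclude that for $j\in\mathcal J$

$$\|\widetilde e_j-e_j^*\|_2\le e^{-cM},\qquad \widehat v_j=\|\widetilde e_j\|_2^2+O(n^{-1/5})=v_j+O(1/M).\tag{A.12}$$

Put $W_j=\xi_j/\|\widetilde e_j\|_2$ for $j\in\mathcal J$. By (A.7), (A.12) and $\xi_j\prec1$, with probability tending to one

$$\max_{j\in\mathcal J}\Big|T_j-W_j-\sqrt{n_1}\,\theta_j/\sqrt{\widehat v_j}\Big|\le n^{-c}.\tag{A.13}$$

Call a pair in $\mathcal J$ *good* if $|\mathrm{Corr}(W_j,W_l)|\le\Lambda^{-3}$. We have $\sum_lG_{jl}^2\le C$ and $e^{-cM}=o(\Lambda^{-3})$. So each $j$ belongs to at most $C\Lambda^6$ pairs that are not good.

**Step 3: Normal approximation.** We use the bounded case of Zaitsev (1987, Theorem 1.1). Let $W$ be a sum of independent centered vectors in $\mathbb R^2$, each of norm at most $\delta$. Let $W^\circ$ be centered normal with the same covariance. Then for every Borel set $A$, with $\lambda$-neighborhood $A^\lambda$,

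$$\mathrm P(W\in A)\le\mathrm P(W^\circ\in A^\lambda)+Ce^{-c\lambda/\delta},$$

and the same holds with $W$ and $W^\circ$ exchanged.

Truncate $\widetilde e_j$ and $\widetilde e_l$ at $n^{0.3}$ and recenter. Since $\widetilde e_j\prec n^{1/4}$, the probability that any truncation occurs and the changes in means and covariances are $O(n^{-D})$ for every $D$. So the inequality holds for $(W_j,W_l)$ with $\lambda=n^{-0.1}$ and additive error $O(n^{-D})$.

Let $\pi(z)=2\Phi(-z)$. Uniformly for $0\le z\le2\sqrt{\log p}$, we obtain

$$\mathrm P(|W_j|\ge z)=\pi(z)\{1+O(n^{-c})\},\tag{A.14}$$

and, for good pairs,

$$\mathrm P(|W_j|\ge z,\ |W_l|\ge z)\le\pi(z)^2\{1+C\Lambda^{-2}\}.\tag{A.15}$$

For (A.15), the bivariate normal density with correlation $r$ is at most $(2\pi\sqrt{1-r^2})^{-1}\exp\{-(y_1^2+y_2^2)/(2+2|r|)\}$. So the normal probability is at most $\pi(z)^2\{1+C|r|(1+z^2)\}$ when $|r|(1+z^2)$ is small.

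**Step 4: False discoveries.** Let $N(t)$ count the true nulls with $\pi(|W_j|)\le t$. For $t\ge\Lambda^8/(4p)$, (A.14) and (A.15) give

$$\mathrm E\Big(\frac{N(t)}{p_0t}-1\Big)^2\le C\Lambda^{-2}+\frac{C\Lambda^6}{pt}\le C\Lambda^{-2}.$$

Fix $\epsilon\in(0,1/2)$. Apply Chebyshev's inequality at the $O(\Lambda/\epsilon)$ points $(1+\epsilon)^{-r}$, $r=0,1,\dots$, in this range. The total failure probability tends to zero. Since $N$ is monotone and $\epsilon$ is arbitrary, $N(t)/(p_0t)\to1$ in probability, uniformly on $[\Lambda^8/(2p),1]$.

By (A.13), with probability tending to one,

$$N((1-\epsilon)t)\le V(t)\le N(\min\{1,(1+\epsilon)t\})\qquad\text{for all }t\in[\Lambda^8/p,1].$$

Since $p_0/p\to1$ and $\mathrm{FDP}(t)/\widehat{\mathrm{FDP}}(t)=V(t)/(pt)$, this proves part 1. By (A.13) and (A.14), the probability of any false rejection at threshold $1/(p\Lambda)$ tends to zero. Together with part 1, this proves part 2.

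**Step 5: Power.** Let $z_s=\sqrt{2\log(p/s)}$, which has order $\sqrt\Lambda$. For $j\notin\mathcal J$ we have $\widehat v_j\le\widehat Q_j(0,0)+1/n\le C$. By (A.7) and $\xi_j\prec1$, with probability tending to one all these features have $|T_j|\ge cn^{1/4}\ge z_s$.

For $j\in\mathcal S\cap\mathcal J$, (1.2), (A.12) and $z_s/M\to0$ give

$$\sqrt{n_1}\,|\theta_j|/\sqrt{\widehat v_j}\ge z_s+x-o(1).$$

On the event (A.13), therefore, $|T_j|\ge z_s$ whenever $\mathrm{sign}(\theta_j)W_j\ge-x+\epsilon$. By Step 3, the indicators of these last events have mean $\Phi(x-\epsilon)+o(1)$, and covariance $o(1)$ for good pairs. Since $\Lambda^6=o(s)$, Chebyshev's inequality shows that at least $s\{\Phi(x)-o_P(1)\}$ members of $\mathcal S$ have $|T_j|\ge z_s$.

The threshold $t_1=\pi(z_s)$ has order $s/(p\sqrt\Lambda)$. Thus $t_1\ge\Lambda^8/p$ and $\widehat{\mathrm{FDP}}(t_1)=O_P(\Lambda^{-1/2})$. So $\widehat t\ge t_1$ with probability tending to one, which gives the bound on the TPP. On that event, maximality of $\widehat t$ forces $\widehat{\mathrm{FDP}}(\widehat t)=\alpha$. Part 1 then gives $\mathrm{FDP}/\alpha\to1$. ∎

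### Block Factor Models

Let $\Omega_u=\Gamma_u^{-1}$ and $\bar A_m=(m-1)I+\Omega_u\circ\Gamma^{\circ(m-1)}$.

**Lemma A.4** *Under (C3) and (B), condition (C2) holds with a constant depending only on $K$. Uniformly in $j$ and $m\ge3$,*

$$m(A_m^{-1})_{jj}=m(\bar A_m^{-1})_{jj}+O(p^{-1/2}).$$

*If $\Gamma_u$ is diagonal, then $m(\bar A_m^{-1})_{jj}=\lambda_m(d_j)$.*

*Proof.* The Woodbury identity gives

$$\Omega_u-\Omega=\Omega_uB(I+B^T\Omega_uB)^{-1}B^T\Omega_u.$$

The rows of $\Omega_uB$ are bounded, and $B^T\Omega_uB\succeq(p/K^2)I$. So the entries of $\Omega_u-\Omega$ are $O(1/p)$, and so are those of $\bar A_m-A_m$. In particular $\|\Omega\|_\infty\le C$.

The matrix $\bar A_m\succeq(m-1)I$ has bounded blocks, so $\|\bar A_m^{-1}\|_\infty\le C/m$. Since $\|A_m^{-1}\|\le1/m$, each row of

$$A_m^{-1}-\bar A_m^{-1}=\bar A_m^{-1}(\bar A_m-A_m)A_m^{-1}$$

has $\ell_2$ norm at most $C/(m^2\sqrt p)$, and hence $\ell_1$ norm at most $C/m^2$. This proves the first two claims. In the diagonal case, $(\bar A_m)_{jj}=m-1+1/d_j$. ∎

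Together with (A.9), the lemma gives

$$v_j=d_jc_{j1}^2+d_j(2-d_j)c_{j2}^2+\sum_{m=3}^Mm(\bar A_m^{-1})_{jj}c_{jm}^2+\Big(\sigma_j^2-\sum_{m\le M}c_{jm}^2\Big)+O(1/M).\tag{A.16}$$

### Proof of Theorem 3.3.4

Given $\mathbf f$, the blocks are independent. We first change the conditional law of one block so as to create a signal at a chosen member $j$. In Steps 1 and 2, the index $l$ runs over this block, and expectations are under $\mathrm P_0$ unless stated otherwise. Put

$$z_s=\sqrt{2\log(p/s)},\qquad \tau=\frac{z_s+x+\Lambda^{-1/10}}{\sqrt{nv_j}},\qquad \kappa=n^{1/100}.$$

**Step 1: The least favorable alternative.** With $F_j$ as in the previous proof, let

$$q=c_{j1}h_1(Y_j)+c_{j2}h_2(Y_j)-F_j=c_{j1}\varepsilon_j+\frac{c_{j2}}{\sqrt2}\big(2\varepsilon_j\mathbf b_j^T\mathbf f+\varepsilon_j^2-d_j\big).$$

Then $\mathrm E[q\mid\mathbf f]=0$ and $\mathrm Eq^2=\mathrm EU_jq=d_jc_{j1}^2+d_j(2-d_j)c_{j2}^2$.

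Multiply the conditional density of the latent block given $\mathbf f$ by $e^{\tau q}$, and renormalize. The resulting vector $\mathbf Y^\tau$ is conditionally normal, with mean affine in $\mathbf f$ and covariance free of $\mathbf f$. So it again follows a Gaussian factor model. Its parameters are smooth in $\tau$, with bounded derivatives. Let $\mu_l^\tau$ and $\varsigma_l^\tau$ be the mean and standard deviation of $Y_l^\tau$, and let dots denote derivatives at $\tau=0$. The score of this Gaussian path is $q$, so its marginal scores are

$$q_l(y):=\mathrm E[q\mid Y_l=y]=\dot\mu_l\,y+\dot\varsigma_l(y^2-1).$$

Next we choose the margins. Put

$$w_l^0=q_l+\sum_{m=3}^Mm(\bar A_m^{-1})_{lj}\,c_{jm}h_m+1\{l=j\}\sum_{m>M}c_{jm}h_m.$$

This is $1\{l=j\}\,\psi(g_j(\cdot))$ plus a tame polynomial, so $\|w_l^0(Y_l)\|_4\le n^{o(1)}$. Let $w_l$ be $[w_l^0]_\kappa$ minus its Gaussian mean. Then $|w_l|\le2\kappa$ and $\|(w_l-w_l^0)(Y_l)\|_2\le n^{o(1)}/\kappa$. Define the increasing bijections

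$$t_l(y)=\Phi^{-1}\Big(\int_{-\infty}^y(1+\tau w_l)\phi\Big),\qquad \Theta_l(y)=\mu_l^\tau+\varsigma_l^\tau\,t_l(y).$$

Under the alternative, set $Y_l'=\Theta_l^{-1}(Y_l^\tau)$ and $X_l=g_l(Y_l')$. This law is nonparanormal, and $Y_l'$ has density $(1+\tau w_l)\phi$. By (A.16), the new value of $\theta_j$ is

$$\tau\,\mathrm E[U_jw_j(Y_j)]=\tau\{v_j+O(1/M)\}.\tag{A.17}$$

**Step 2: The likelihood ratio.** Let $\eta_l(y)=-\phi(y)^{-1}\int_{-\infty}^yw_l\phi$. Then $y\eta_l-\eta_l'=w_l$ and $|\eta_l|\phi\le2\kappa\min(\Phi,1-\Phi)$. Mills' inequality gives $|\eta_l|+|\eta_l'|\le C\kappa$.

We have $\Phi(t_l)=\Phi-\tau\eta_l\phi$. The function $\phi(\Phi^{-1}(u))$ is concave and vanishes at $0$ and $1$, so $|\phi(t_l(y))/\phi(y)-1|\le2\tau\kappa$. Since $\partial_\tau t_l=-\eta_l\phi/\phi(t_l)$, it follows that, uniformly in $y$,

$$t_l(y)=y-\tau\eta_l(y)+O(\tau^2\kappa^2).$$

Also $\log t_l'=\log(1+\tau w_l)+(t_l^2-y^2)/2$. With $\widetilde\eta_l(y)=\eta_l(y)-\dot\mu_l-\dot\varsigma_ly$, we get

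$$\Theta_l(y)=y-\tau\widetilde\eta_l(y)+O(\tau^2\kappa^2(1+|y|)),\qquad \log\Theta_l'(y)=-\tau\widetilde\eta_l'(y)+O(\tau^2\kappa^2(1+|y|)).$$

Let $\varphi_\tau$ be the conditional density of $\mathbf Y^\tau$ given $\mathbf f$. The likelihood ratio of one observation of $(\mathbf f,\mathbf Y')$ is

$$\mathcal L=\frac{\varphi_\tau(\Theta(\mathbf y)\mid\mathbf f)}{\varphi_0(\mathbf y\mid\mathbf f)}\prod_l\Theta_l'(y_l).$$

Put $\mathcal N=1+\sum_l\{y_l^2+(\mathbf b_l^T\mathbf f)^2\}$. Since $\log\varphi_\tau$ is quadratic, with coefficients smooth in $\tau$,

$$|\log\mathcal L-\tau\dot\ell|\le C\tau^2\kappa^2\mathcal N,\qquad |\dot\ell|\le C\kappa\mathcal N,\tag{A.18}$$

where

$$\dot\ell=q+\sum_l\big\{(\Omega_u\boldsymbol\varepsilon)_l\,\widetilde\eta_l(Y_l)-\widetilde\eta_l'(Y_l)\big\}.$$

The terms in braces are the scores $S_l(\widetilde\eta_l)$ for the Gaussian vector consisting of the block and $\mathbf f$. The precision matrix of that vector agrees with $\Omega_u$ on the block.

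Expand $w_l-q_l=\sum_{m\ge1}a_{lm}h_m$ and put $\mathbf a_m=(a_{lm})_l$. Since $y\widetilde\eta_l-\widetilde\eta_l'=w_l-q_l$, we have $\widetilde\eta_l=\sum_ma_{lm}h_{m-1}/\sqrt m$, with convergence in the Gaussian Sobolev norm. By Lemma A.1(c), the $m$th chaos component of $\dot\ell-q$ has squared norm $\mathbf a_m^T\bar A_m\mathbf a_m/m\le K|\mathbf a_m|^2$.

Replacing $w$ by $w^0$ therefore changes $\dot\ell$ by at most $n^{o(1)}/\kappa$ in $L^2$. For $w^0$ we have $\mathbf a_1=\mathbf a_2=0$. Hence, by (A.16),

$$\mathrm E\dot\ell^2=\mathrm Eq^2+\sum_{m=3}^Mm(\bar A_m^{-1})_{jj}c_{jm}^2+\sum_{m>M}\frac{(\bar A_m)_{jj}}mc_{jm}^2+o(1/M)=v_j+O(1/M).\tag{A.19}$$

The variable $\mathcal N$ has a bounded exponential moment, and $\tau\kappa\to0$. Use (A.18) and the identity $\mathrm E\mathcal L\log\mathcal L=\mathrm E[\mathcal L\log\mathcal L-\mathcal L+1]$. Under the alternative, $\log\mathcal L$ then has

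- mean $\tau^2\mathrm E\dot\ell^2/2+O(\tau^3\kappa^3)$,
- variance $\tau^2\mathrm E\dot\ell^2+O(\tau^3\kappa^3)$,
- third absolute moment $O(\tau^3\kappa^3)$.

Here $n\tau^3\kappa^3\to0$. By (A.19), $\zeta_j:=(n\tau^2\mathrm E\dot\ell^2)^{1/2}=z_s+x+o(1)$. Let $\mathcal L_j^{(n)}$ be the likelihood ratio of the whole sample. By the Berry–Esseen theorem, $(\log\mathcal L_j^{(n)}-\zeta_j^2/2)/\zeta_j$ is asymptotically standard normal under the alternative, uniformly in $j$. So for every bounded sequence $r_n$,

$$\mathrm P_{\mathrm{alt}}\big(\log\mathcal L_j^{(n)}>z_s^2/2+r_n\big)\to\Phi(x).\tag{A.20}$$

**Step 3: The family.** There are at least $p/K$ blocks. Choose one representative from each, and form $s$ disjoint groups of $N=\lfloor p/(Ks)\rfloor$ representatives. Let $\mathcal S$ range over the sets with one member in each group. Define $\mathrm P_{\mathcal S}$ by applying Step 1 to the block of each $j\in\mathcal S$, keeping the blocks independent given $\mathbf f$.

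The perturbation changes each row of $B$ and each within-block entry of $\Gamma_u$ by $O(\sqrt{\Lambda/n})$. It multiplies fourth moments by at most $1+2\tau\kappa$. The new Hermite coefficients are

$$\mathrm E\big[U_l\{1+\tau w_l(Y_l)\}\,h_m(t_l(Y_l))\big].$$

For $m\le M$ these differ from $c_{lm}$ by $O(n^{-1/3})$, and the variances $\sigma_l^2$ change by $O(n^{-1/3})$ as well.

So (C1), (C3), (C4) and (B) hold with a larger constant, using the same $\beta_{jl}$. Lemma A.4 gives (C2). Only the perturbed blocks contain false nulls, which gives $p_1\le Ks$ and (C5). By (A.16), $v_j$ changes by $O(1/M)$. By (A.17), the standardized signal at $j\in\mathcal S$ is

$$(z_s+x+\Lambda^{-1/10})\{1+O(1/M)\}\ge z_s+x,$$

because $z_s/M=O(\Lambda^{-1/6})$. This proves part 1.

**Step 4: The testing bound.** Give $\mathcal S$ the uniform distribution on the family. Let $\mathcal R$ be any rejection set, which may depend on the realized factors. Fix $\omega,\omega'>1$. Obtain $\mathcal R'$ from $\mathcal R$ by canceling all rejections in every group that contains more than $\omega'$ of them. If $|\mathcal R|\le\omega s$, there are at most $\omega s/\omega'$ such groups. Hence

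$$\mathrm{TPP}(\mathcal S)\,1\{|\mathcal R|\le\omega s\}\le\frac{|\mathcal R'\cap\mathcal S|}s+\frac\omega{\omega'}.$$

Fix one group and the signal locations in all the others. Let $\mathrm P_j$ be the law with this group's signal at $j$, and $\mathrm P_\varnothing$ the law with no signal in this group. Their likelihood ratio is $\mathcal L_j^{(n)}$, so

$$\mathrm P_j(j\in\mathcal R')\le\mathrm P_j\big(\mathcal L_j^{(n)}>N/\omega'^2\big)+\frac N{\omega'^2}\,\mathrm P_\varnothing(j\in\mathcal R').$$

Since $\log N=z_s^2/2+O(1)$, the first term tends to $\Phi(x)$ by (A.20). The average of the second term over the $N$ members of the group is at most $1/\omega'$. Average over the other locations and over the groups, and let $\omega'\to\infty$ after $n\to\infty$. For every fixed $\omega$, this gives

$$\limsup_n\ \operatorname*{ave}_{\mathcal S}\ \mathrm E_{\mathcal S}\big[\mathrm{TPP}(\mathcal S)\,1\{|\mathcal R|\le\omega s\}\big]\le\Phi(x).\tag{A.21}$$

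If $|\mathcal R|>\omega s$, then $\mathrm{FDP}\ge1-K/\omega$. Choosing $\omega$ with $1-K/\omega>\alpha'$ in (A.21) proves part 2. For part 3, every outcome satisfies

$$\mathrm{FDP}+1-\mathrm{TPP}(\mathcal S)\ge1-K/\omega-\mathrm{TPP}(\mathcal S)\,1\{|\mathcal R|\le\omega s\}.$$

Apply (A.21) and let $\omega\to\infty$. This completes the proof. ∎
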